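\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\nm}[1]{{|\!|\!|#1|\!|\!|}}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sS}{\mathsf{S}}

\begin{document}

\title{DMC: A Consensus-based Moment Cascade with Minimax\\ Local Regret for One-Pass Nonconvex Online Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Online gradient methods, centralized or not, query each loss once and never return to it. Existing stationarity guarantees for adversarial nonconvex losses either query past losses again or assume that the losses vary slowly. We determine what one pass achieves without either. The criterion is local regret: the mean squared gradient, at the current iterate, of the average of the last $w$ losses. We develop a distributed moment cascade (\textsc{Dmc}) that uses one stochastic gradient per agent and at most one gossip step in each round. On every stream of nonnegative $\rho$-smooth losses with initial value $\Delta$, the \emph{sum} of its local regrets over all sufficiently long dyadic windows is $O(\rho\Delta)$. Conversely, an adversary can spread such a budget over the windows in any way it likes, against every algorithm. Hence no prescribed window admits vanishing regret, and neither does the running average used in the analysis of \textsc{Dadam}. If the learner chooses the window, the minimax local regret over $T$ rounds is $\Theta(\rho\Delta/\log T)$. For nonsmooth $L$-Lipschitz losses and Goldstein stationarity, it is $(\pi^2+o(1))L^2/(\log\log T)^2$. All upper bounds are independent of the dimension.
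\\
\\
Nonconvex online learning. Distributed optimization. Local regret. Minimax rates.

\section{Introduction}

In online optimization a learner commits to a point, a loss is revealed, and the game repeats $T$ times. For nonconvex losses it is intractable to compete with the best fixed point, so Hazan, Singh and Zhang \cite{hsz} proposed \emph{local regret} instead. It asks the current point to be nearly stationary for the average of the last $w$ losses. For bounded, Lipschitz and smooth losses they obtain a mean squared gradient of order $1/w^2$. Their method and its descendants \cite{hmc,guan23} evaluate \emph{past} losses at new points, so they must retain the data of the window.

Decentralized gradient methods \cite{nedic,lian} retain no such data. Each agent takes one gradient of its current loss, communicates with its neighbors, and moves on. Nazari, Tarzanagh and Michailidis \cite{dadam} sought a local regret guarantee for an algorithm of this kind. For their method \textsc{Dadam} they state a rate of $O(\log T/T)$ with respect to the running average of all past losses. Chen et al.\ \cite{chen} later showed that \textsc{Dadam} can miss the stationary points even of a fixed objective, because the agents use different learning rates. That objection concerns one algorithm and leaves the underlying question open: can \emph{any} one-pass method find stationary points of an arbitrary stream?

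The available results on one-pass methods do not answer this. The bounds in \cite{guan24,hallak} depend on the temporal variation of the losses and need not vanish on arbitrary streams. The criterion of \cite{aydore} averages gradients taken at different iterates, so it does not show that any single point is stationary. For nonsmooth losses, dimension-free rates are known for a fixed stochastic objective, with one agent \cite{zhang20,cmo} or over a network \cite{wan}. We know of no dimension-free vanishing bound on local regret for one pass over an arbitrary stream, even with one agent.

In this paper we answer the question for unconstrained problems, with matching upper and lower bounds. The main contributions are as follows.
\begin{itemize}
\item[-] Theorem~\ref{thm:upper} shows that a stream cannot be hard on many time scales. The local regrets of \textsc{Dmc} at long dyadic windows sum to $O(\rho\Delta)$. So all but $O(\rho\Delta/\varepsilon^2)$ of these windows have local regret at most $\varepsilon^2$, whatever the horizon and the dimension.
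\item[-] Theorem~\ref{thm:lower} shows that this is the only restriction on the adversary, even for strongly convex losses. The minimax rate is therefore $\Theta(\rho\Delta/\log T)$ (Corollary~\ref{cor:smooth}). Theorem~\ref{thm:prefix} shows that no one-pass algorithm has a vanishing dimension-free guarantee for the running average.
\item[-] Theorems~\ref{thm:nsupper} and~\ref{thm:nslower} determine the minimax rate for nonsmooth nonconvex losses, including its constant. The root mean square Goldstein gradient is asymptotic to $\pi L/\log\log T$.
\end{itemize}

Several ingredients come from earlier work. Selective prediction \cite{drucker,qiao} established that an arbitrary bounded sequence is predictable on a random time scale. Learners on geometric time scales whose losses telescope appear in the swap regret algorithms of \cite{dagan,peng}, which observe whole loss functions. Moving averages with several decay rates appear in \cite{benna,lucas}. Sampling a gradient on a segment is taken from \cite{zhang20,cmo}. Our lower bounds use hidden directions in the spirit of \cite{nemirovski,jordan}. The constant $\pi$ comes from the classical theory of triangular truncation \cite{kp,mathias}, and we use the square-root factorization of the triangular all-ones matrix described in \cite{fhu}. Here that matrix is indexed by time scales, which produces the second logarithm.

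Section~\ref{sec:alg} describes the problem and the algorithm, and Section~\ref{sec:conv} gives the results for smooth losses. Section~\ref{sec:ext} treats nonsmooth losses, and Section~\ref{sec:concl} concludes. The proofs are in the Supplementary Material.

\subsection{Mathematical Preliminaries and Notations.}
We write $[T]=\{1,\dots,T\}$ and $s_+=\max\{s,0\}$. Norms are Euclidean for vectors and spectral for matrices. Logarithms are natural unless a base is shown, and $C,c>0$ denote absolute constants. The second largest singular value of $W$ is $\sigma_2(W)$.

Let $F$ be Lipschitz. Its Goldstein subdifferential $\partial_\delta F(x)$ \cite{goldstein} is the closed convex hull of the Clarke subdifferentials $\partial F(y)$ over $\|y-x\|\le\delta$. Here $\partial F(y)$ is the convex hull of the limits of gradients at points tending to $y$. We write $\|\nabla F(x)\|_\delta$ for the smallest norm in $\partial_\delta F(x)$. By the sum rule for Clarke subdifferentials, adding an $\epsilon$-Lipschitz function to $F$ changes this number by at most $\epsilon$.

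We use two classical facts. Hilbert's inequality \cite[Ch.~IX]{hlp} states that the matrix $(1/(a+b+1))_{a,b\ge0}$ has norm at most $\pi$. Next, if $e$ is uniform on the unit sphere of $\R^d$, then for each fixed $x\in\R^d$ \cite[Lemma 2.2]{ball},
\begin{equation}\label{eq:cap}
\Pr\big(|\langle e,x\rangle|>\beta\|x\|\big)\le2\exp(-d\beta^2/2).
\end{equation}

\section{Problem Formulation and Algorithm}\label{sec:alg}

There are $n$ agents on a connected graph $\mathcal G$. A stream of losses $f_{i,t}:\R^p\to\R$, with $i\in[n]$ and $t\in[T]$, is fixed before the game and is otherwise arbitrary. In round $t$, agent $i$ plays $x_{i,t}$ and receives a possibly noisy gradient of $f_{i,t}$ at that point. It may then send one vector to its neighbors. The agents share a random seed. The network loss and its window average are
\[
f_t=\frac1n\sum_{i=1}^nf_{i,t},\qquad F_{t,w}=\frac1w\sum_{s=t-w+1}^tf_s,
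\]
where $f_{i,s}=0$ for $s\le0$. In particular, $F_{t,t}$ is the running average.

\begin{defn}{\normalfont(Local Regret).}
For a window length $1\le w\le T/2$, let
\[
\Reg_T(w)=\frac1{n(T-w+1)}\sum_{i=1}^n\sum_{t=w}^T\|\nabla F_{t,w}(x_{i,t})\|^2 .
\]
For nonsmooth losses, $\Reg^\delta_T(w)$ is defined in the same way with $\|\nabla F_{t,w}(x_{i,t})\|_\delta^2$.
\end{defn}

This is the criterion of \cite{hsz}, averaged over rounds, with every agent judged on the network loss. Our lower bounds apply to the following class, which ignores all limits on memory, computation and communication.

\begin{defn}{\normalfont(One-Pass Algorithm).}
An algorithm is one-pass if each $x_{i,t}$ is a measurable function of a random seed and of the answers received by all agents before round $t$. The answer at $x_{i,t}$ may be any information that depends only on $f_{i,t}$ in an arbitrarily small neighborhood of $x_{i,t}$, such as its value and derivatives.
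\end{defn}

Algorithm~\ref{alg} keeps one first-moment vector for each of $K$ time scales, called levels. Level $1$ is the slowest.

\begin{algorithm}[t]
\caption{Distributed moment cascade (\textsc{Dmc}).}\label{alg}
\SetKwInOut{Input}{input}
\Input{windows $w_1>\dots>w_K$, weights $\theta_1,\dots,\theta_K$, step-size $\alpha$, mixing matrix $W$, target level $\ell\in[K]$}
set $q_j=1/(\theta_jw_j)$ and $m^j_{i,1}=0$ for all $i$ and $j$\;
\For{$t\leftarrow1$ \KwTo $T$}{
use the common seed to draw $\iota_t=j$ with probability $q_j$, $j\in[K]$, and $\iota_t=\infty$ otherwise\;
$j=\min\{\iota_t,\ell\}$\;
\For{$i\in[n]$ in parallel}{
play $x_{i,t}=y^j_{i,t}:=-\alpha\sum_{k<j}m^k_{i,t}$ and receive a gradient $\hat g_{i,t}$\;
\lIf{$j<\ell$}{$m^j_{i,t+1}=\sum_{i'}[W]_{ii'}\big((1-\theta_j)m^j_{i',t}+\theta_j\hat g_{i',t}\big)$}
leave all other moment vectors unchanged\;
}}
\end{algorithm}

The vector $m^j$ is a moving average, over about $w_j$ rounds, of gradients at $y^j$. The recursion
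\[
y^1=0,\qquad y^{j+1}=y^j-\alpha m^j
\]
is therefore gradient descent with one iteration per time scale. Summed over time, any signal is positively correlated with its own exponential moving average, up to a small error. So each level lowers the average loss by about $\alpha\|m^j\|^2$, and most of the vectors $m^j$ must be small. The analysis then shows that $y^j$ barely moves within a window of length $w_j$. This turns a small average of gradients along the path into a small gradient at one point.

\section{Convergence Analysis}\label{sec:conv}

We use the following assumptions.

\begin{assum}\label{as:W}
The matrix $W$ is nonnegative, doubly stochastic, and supported on the edges of $\mathcal G$ and the diagonal. It satisfies $\sigma_2(W)<1$.
\end{assum}
\begin{assum}\label{as:loss}
The losses are nonnegative, and $\frac1{nT}\sum_{i,t}f_{i,t}(0)\le\Delta$.
\end{assum}
\begin{assum}\label{as:smooth}
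Each $\nabla f_{i,t}$ is $\rho$-Lipschitz. Given the past and the current plays, $\hat g_{i,t}$ has mean $\nabla f_{i,t}(x_{i,t})$ and variance at most $\xi^2$.
\end{assum}

Nothing relates the losses of different rounds or of different agents, and the gradients need not be bounded.

\subsection{Convex Case}

We begin with the obstacles, which are already present for well-conditioned convex losses. Call a stream \emph{regular} if all agents have the same loss $f_t$, and each $f_t$ is nonnegative, $\rho$-smooth and $(\rho/3)$-strongly convex with $f_t(0)\le\Delta$.

\begin{thm}\label{thm:lower}
Let $T\ge2$, and let $\Delta_0,\dots,\Delta_{\lfloor\log_2T\rfloor}$ be positive numbers with sum at most $\Delta$. There is a random regular stream in dimension $O(\log T\,\log(nT))$ with the following property. For every one-pass algorithm, with probability at least $1-1/T$,
\[
\|\nabla F_{t,w}(x_{i,t})\|^2\ge c\,\rho\,\Delta_{\lfloor\log_2w\rfloor}\qquad\text{for all $i\in[n]$ and $1\le w\le t\le T$.}
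\]
\end{thm}

Putting half of the budget on one scale forces local regret $c\rho\Delta$ at any prescribed window. The same holds for the growing window.

\begin{thm}\label{thm:prefix}
Let $T\ge2$. There is a random regular stream in dimension $O(\log(nT))$ such that, for every one-pass algorithm, with probability at least $1-1/T$,
\[
\min_{i\in[n]}\min_{t\in[T]}\|\nabla F_{t,t}(x_{i,t})\|^2\ge c\rho\Delta .
\]
\end{thm}

\begin{rem}
The local regret of \cite{dadam} is presented as a projected gradient of the running average, although its formula uses the moment vector of the algorithm. Theorem~\ref{thm:prefix} shows that no one-pass method makes the true gradient small. Projection onto a ball of radius at least $\sqrt{6\Delta/\rho}$ about the origin does not change this. Such a ball contains the minimizer $x^*$ of $F_{t,t}$, and a projected gradient step of size $\alpha\le1/\rho$ is a $(1-\alpha\rho/3)$-contraction. So the projected gradient at $x$ has norm at least $\frac\rho3\|x-x^*\|\ge\frac13\|\nabla F_{t,t}(x)\|$.
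\end{rem}

\subsection{Nonconvex Case}

The next theorem shows that nonconvexity gives the adversary no further power. We write $\E_\ell$ for expectation when Algorithm~\ref{alg} is run with target $\ell$.

\begin{thm}\label{thm:upper}
Suppose Assumptions~\ref{as:W}--\ref{as:smooth} hold. Let the integer windows satisfy $w_1\le T/2$, $w_j\ge2w_{j+1}$ and $w_K\ge64$. Choose $\alpha=1/\rho$ and $\theta_j=w_j^{-1/2}$. Then
\[
\sum_{\ell=1}^K\E_\ell\big[\Reg_T(w_\ell)\big]\le C\rho\Delta+C(\rho\Delta+\xi^2)\left(\frac1{\sqrt{w_K}}+\frac1{(1-\sigma_2(W))^2\,w_K}\right).
\]
\end{thm}

The right side does not depend on $K$, $T$ or $p$. The noise and the spectral gap only determine how long the shortest window should be.

\begin{rem}\label{rem:future}
The bound remains true if $x_{i,t}$ is replaced by $x_{i,t-w}$ in the definition of $\Reg_T(w)$, with $x_{i,0}=0$. Thus the iterates are also nearly stationary for the next $w$ losses, which have not yet been seen.
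\end{rem}

\subsubsection{When Does One Pass Suffice?}

By the results above, one pass suffices when many time scales are acceptable. Let the algorithm name a window $w\le T/2$, possibly at random and possibly after the game. Define
\[
V_T=\sup_p\ \inf_{\text{one-pass algorithms}}\ \sup_{\text{streams}}\ \E\big[\Reg_T(w)\big],
\]
where the inner supremum is over streams and gradient noise satisfying Assumptions~\ref{as:loss} and~\ref{as:smooth}.

\begin{cor}\label{cor:smooth}
Suppose $T\ge C$, $1-\sigma_2(W)\ge T^{-1/8}$ and $\xi^2\le\rho\Delta T^{1/4}$. Then
\[
\frac{c\rho\Delta}{\log T}\le V_T\le\frac{C\rho\Delta}{\log T}.
\]
The upper bound is attained by \textsc{Dmc} with the powers of two in $[\sqrt T,T/2]$ as windows and a uniformly random target drawn before the game.
\end{cor}

So one pass reaches gradient norm $\varepsilon$ on every stream, and the worst-case horizon for this is $\exp(\Theta(\rho\Delta/\varepsilon^2))$ as $\varepsilon\to0$. No adaptive learning rate and no central coordinator improves the order of the exponent.

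\section{An Extension of \textsc{Dmc} to Nonsmooth Losses}\label{sec:ext}

We now replace Assumption~\ref{as:smooth} by the requirement that every $f_{i,t}$ is $L$-Lipschitz. Agents receive the gradient whenever it exists. The numbers $L,\Delta,\delta>0$ are fixed, $T\to\infty$, and $n\le T^{1/4}$. The $o(1)$ terms are uniform in the stream, the graph and the dimension.

Two changes to Algorithm~\ref{alg} are needed. First, gradients at nearby points can now differ greatly, so the agents maintain exact consensus. They split time into groups of $\Lambda=\lceil\sqrt T\rceil$ rounds and play one common point in each group. During its last $2n$ rounds they average, along a spanning tree, the gradients from its other rounds. Each group then serves as one round of Algorithm~\ref{alg} with a single agent, so a window $w_\ell$ corresponds to $\Lambda w_\ell$ original rounds.

Second, when a level $j<\ell$ is drawn, the point played is
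\begin{equation}\label{eq:segment}
y^j_t-\alpha Sm^j_t+\tfrac\delta2U,
\end{equation}
where $S$ is uniform on $[0,1]$ and $U$ is uniform on the unit ball, both drawn afresh. With $\lambda=\log\log T$ and $\nu=\lceil\lambda\rceil$, the parameters are
\begin{equation}\label{eq:par}
N=\Big\lfloor\frac{\log T}{\nu^4}\Big\rfloor,\quad K=N\nu^3,\quad\theta_j=\nu^{-3},\quad w_j=\nu^{6(K+1-j)},\quad\alpha=\frac\delta{2NL}.
\end{equation}

\begin{thm}\label{thm:nsupper}
Suppose Assumption~\ref{as:loss} holds and the losses are $L$-Lipschitz. The modified algorithm satisfies
\[
\frac1K\sum_{\ell=1}^K\E_\ell\big[\Reg_T^\delta(\Lambda w_\ell)\big]\le\frac{(\pi^2+o(1))L^2}{(\log\log T)^2}.
\]
\end{thm}

\begin{thm}\label{thm:nslower}
For all large $T$ there is a random stream of $L$-Lipschitz losses in dimension $O(T\log^9T)$ that satisfies Assumption~\ref{as:loss} and has the following property. For every one-pass algorithm, with probability at least $1-1/T$,
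\[
\min_{1\le w\le T/2}\Reg^\delta_T(w)\ge\frac{(\pi^2-o(1))L^2}{(\log\log T)^2}.
\]
\end{thm}

Hence the nonsmooth analogue of $V_T$ is asymptotic to $\pi^2L^2/(\log\log T)^2$. Its leading term depends on neither $\delta$ nor $\Delta$.

\section{Conclusion}\label{sec:concl}

We determined the minimax local regret of one-pass online optimization, up to constants for smooth losses and with the sharp constant for Lipschitz losses. A decentralized method attains both rates. The rates are slow, and the lower bounds show that faster dimension-free guarantees require access to past losses or assumptions on the stream. Our upper bounds concern unconstrained problems and streams fixed in advance. Matching upper bounds under convex constraints, and the sharp constant in the smooth case, remain open.

\section{Supplementary Material}

\subsection{Auxiliary Lemmas}

A \emph{process} is a family $u=(u_{i,t})$ of random vectors, taken to be zero for $t\le0$. Put
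\[
\ip u{u'}=\frac1{nT}\sum_{i=1}^n\sum_{t=1}^T\E\langle u_{i,t},u'_{i,t}\rangle,\qquad\nm u^2=\ip uu.
\]
The network average $\bar u_t=\frac1n\sum_iu_{i,t}$ is viewed as a process that is constant in $i$, and $u^\perp=u-\bar u$. Averaging over agents and delaying in time do not increase $\nm{\cdot}$. Define
\[
(\sD_hu)_t=u_t-u_{t-h},\qquad(\sS_hu)_t=\sum_{s=t-h}^{t-1}u_s,\qquad(\sA_ju)_t=\frac1{w_j}\sum_{s=t-w_j+1}^tu_s .
\]

We analyze the \emph{full cascade}, which is Algorithm~\ref{alg} run with $\ell=K+1$. A level never depends on faster levels. Hence the run with target $\ell$ can be coupled with the full cascade so that they have the same $m^1,\dots,m^{\ell-1}$ and $y^1,\dots,y^\ell$.

Let $\hat g^j_{i,t}$ be the gradient that agent $i$ would receive if level $j$ were drawn in round $t$. Let $g^j_{i,t}$ be its conditional mean given the earlier rounds. The draw $\iota_t$ is independent of the earlier rounds and of these gradients. Set
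\[
a_j=\nm{m^j},\qquad b_j=\nm{\hat g^j},\qquad\sigma=\sigma_2(W).
\]
The first lemma applies to both versions of the algorithm.

\begin{lem}\label{lem:moment}
Suppose $\theta_j\le1/2$ and $\sum_kq_k\le1$. Then:
\begin{enumerate}
\item[(a)] $\ip{m^j}{g^j}\ge a_j^2-\theta_jb_j^2$ and $a_j\le b_j$.
\item[(b)] $\nm{(m^j)^\perp}\le\theta_jb_j/(1-\sigma)$.
\item[(c)] For $h\ge0$, $\nm{\sD_h\bar m^j-w_j^{-1}\sS_h\bar g^j}\le a_jh/w_j+2b_j\sqrt{\theta_jh/w_j}$.
\item[(d)] For $h\le w_j$, both $w_j^{-1}\nm{\sS_h\bar g^j}$ and $\nm{\sA_j\bar g^j}$ are at most $3a_j+3\sqrt{\theta_j}\,b_j$.
\end{enumerate}
\end{lem}

\begin{proof}
We drop the index $j$.

(a) The quantity $\frac1n\sum_i\E\|m_{i,t}\|^2$ starts at zero and stays nonnegative, so its increments over $t\in[T]$ have a nonnegative sum. An update occurs with probability $q$, and $\|W\|\le1$. Therefore
\[
a^2\le\nm{(1-\theta)m+\theta\hat g}^2=(1-\theta)^2a^2+2\theta(1-\theta)\ip mg+\theta^2b^2 .
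\]
Rearranging gives $\ip mg\ge\frac{2-\theta}{2(1-\theta)}a^2-\frac\theta{2(1-\theta)}b^2\ge a^2-\theta b^2$. The first inequality in the display also gives $a\le(1-\theta)a+\theta b$, so $a\le b$.

(b) Apply the same argument to $m^\perp$, on which $W$ has norm at most $\sigma$. It gives $\nm{m^\perp}\le\sigma\nm{m^\perp}+\theta b$.

(c) Since $W$ preserves averages and $q\theta=1/w$,
\[
\bar m_{t+1}-\bar m_t=\mathbf 1\{\iota_t=j\}\,\theta\,(\bar{\hat g}_t-\bar m_t)=\frac{\bar g_t-\bar m_t}w+\zeta_t .
\]
The $\zeta_t$ are martingale differences with $\nm\zeta^2\le q\theta^2(a+b)^2\le4\theta b^2/w$. Summing over $h$ rounds gives
\[
\sD_h\bar m-w^{-1}\sS_h\bar g=-w^{-1}\sS_h\bar m+\sS_h\zeta .
\]
Now use $\nm{\sS_h\bar m}\le ha$ and, by orthogonality, $\nm{\sS_h\zeta}^2\le h\nm\zeta^2$.

(d) By (c) and $\nm{\sD_h\bar m}\le2a$, we have $w^{-1}\nm{\sS_h\bar g}\le3a+2\sqrt\theta\,b$. Moreover, $\sA\bar g=w^{-1}(\sS_{w-1}\bar g+\bar g)$ and $1/w=q\theta\le\sqrt\theta$.
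\end{proof}

The next lemma is the source of the constant $\pi$ in the upper bound.

\begin{lem}\label{lem:hilbert}
Suppose $w_j\ge2w_{j+1}$ and $1\le\nu<N$. For $\ell,j\in[K]$, let $Q_{\ell j}=1/(\ell-j)$ if $\nu<\ell-j\le N$, and $Q_{\ell j}=0$ otherwise. For all processes $u^1,\dots,u^K$,
\[
\sum_\ell\nm{\textstyle\sum_jQ_{\ell j}(\sA_\ell-\sA_j)u^j}^2\le\Big(\pi+\frac{16}{\sqrt\nu}\Big)^2\sum_j\nm{u^j}^2 .
\]
\end{lem}

\begin{proof}
Fix an outcome and an agent. Set $u^j_t=0$ for $t>T$, and enlarge the sum over time on the left to all of $\mathbb Z$. The operator $\sA_j$ is a convolution with Fourier multiplier
\[
\varphi_j(\omega)=\frac1{w_j}\sum_{h=0}^{w_j-1}e^{-\mathrm ih\omega},\qquad|\omega|\le\pi .
\]
By Plancherel's theorem, it suffices to bound the norm of the matrix $\big(Q_{\ell j}(\varphi_\ell-\varphi_j)\big)_{\ell,j}$ for each $\omega$.

We have $|\varphi_j-1|\le w_j|\omega|/2$ and $|\varphi_j|\le\pi/(w_j|\omega|)$. Write $\varphi_j=\chi_j+\epsilon_j$, where $\chi_j=\mathbf 1\{w_j|\omega|\le1\}$. Summing two geometric series gives $\sum_j|\epsilon_j|\le1+2\pi\le8$.

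There is an index $j_0$ such that $\chi_j=0$ for $j\le j_0$ and $\chi_j=1$ for $j>j_0$. So $Q_{\ell j}(\chi_\ell-\chi_j)$ vanishes unless $j\le j_0<\ell$. In that range it lies between $0$ and $1/(a+b+1)$, where $a=j_0-j$ and $b=\ell-j_0-1$. By Hilbert's inequality, this part has norm at most $\pi$.

The remainder is $\mathrm{diag}(\epsilon)Q-Q\,\mathrm{diag}(\epsilon)$. Each row and column of $Q$ has squared norm at most $\sum_{r>\nu}r^{-2}\le1/\nu$. Hence each of the two products has Frobenius norm at most $8/\sqrt\nu$.
\end{proof}

All the lower bounds use the following setup. Let $\mathcal E$ be a finite family of independent random vectors. Each $e\in\mathcal E$ is uniform on the unit sphere of a fixed $d$-dimensional subspace, and $x^{(e)}$ denotes the projection of $x$ onto that subspace. Each $e$ has a fixed \emph{birth time} in $\mathbb N\cup\{\infty\}$. Call $x$ \emph{blind at time $t$} if $|\langle e,x\rangle|\le\beta\|x^{(e)}\|$ for every $e$ born at time $t$ or later.

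\begin{lem}\label{lem:hide}
Let $f^0_t$ depend only on the vectors born at time $t$ or earlier. Suppose $f_t=f_t^0$ in a neighborhood of every point that is blind at time $t$. Run a one-pass algorithm on $f_{i,t}=f_t$. With probability at least $1-2nT|\mathcal E|\exp(-d\beta^2/2)$, every $x_{i,t}$ is blind at time $t$.
\end{lem}

\begin{proof}
First run the algorithm on $(f_t^0)$ with the same seed. In this run, $x_{i,t}$ is independent of the vectors born at time $t$ or later. By \eqref{eq:cap} and a union bound, all plays are blind with the stated probability. On this event, induction on $t$ shows that the run on $(f_t)$ makes the same plays and receives the same answers.
\end{proof}

\subsubsection{Proof of Theorems \ref{thm:lower} and \ref{thm:prefix}}

\begin{proof}
\emph{One component.} Partition time into consecutive blocks numbered $s=1,2,\dots$, including one extra block after round $T$. Let $v,e_1,e_2,\dots$ be independent uniform unit vectors in $\R^d$. The vector $e_s$ is born in the first round of block $s$, and $v$ is born at time $\infty$. We work with $z=(z',z'')\in\R^d\times\R^d$. The vectors $e_s$ lie in the first factor and $v$ lies in the second.

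Fix two smooth functions $\phi,\chi:\R\to[0,1]$. The function $\phi$ equals $0$ on $(-\infty,\frac1{32}]$ and $1$ on $[\frac1{16},\infty)$. The function $\chi$ equals $1$ on $(-\infty,4]$ and $0$ on $[9,\infty)$. Put
\[
P_s(z)=\chi(\|z\|^2)\,\phi(\langle e_{s+1},z'\rangle)\,(3+\langle v,z''\rangle)\ge0 .
\]
The gradient and Hessian of $P_s$ have norm at most an absolute constant $C_0\ge1$. Let $c_0=1/(64C_0)$ and $\beta=c_0/16$. The loss during block $s$ is
\[
h_s(z)=\tfrac12\|z'-e_s\|^2+\tfrac12\|z''\|^2+c_0P_s(z).
\]
It is nonnegative, $h_s(0)=1/2$, and the eigenvalues of its Hessian lie in $[\frac{63}{64},\frac{65}{64}]$.

Suppose $z$ is blind at a time in block $s$. Then either $\|z\|>3$ or $\langle e_{s+1},z'\rangle\le3\beta<1/32$. In both cases $P_s$ vanishes near $z$.

\emph{Gradient of an average.} Assume $|\langle e_s,e_{s'}\rangle|\le\beta$ for $s\ne s'$, and let $z$ be blind at time $t$. Consider a convex combination $\bar h=\sum_s\mu_sh_s$. We claim that $\|\nabla\bar h(z)\|\ge\beta$ under either of these conditions:
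\begin{enumerate}
\item[(i)] two consecutive blocks $s,s+1$ both have weight at least $1/8$;
\item[(ii)] a block that starts in round $t$ has weight at least $1/8$.
\end{enumerate}
Put $\bar e=\sum_s\mu_se_s$. If $\|z-(\bar e,0)\|\ge1/32$, then $\|\nabla\bar h(z)\|\ge1/32-c_0C_0=1/64\ge\beta$.

Otherwise $\|z\|<2$, so the factor $\chi$ equals one near $z$. Also, every block $s$ of weight at least $1/8$ satisfies
\[
\langle e_s,z'\rangle\ge\tfrac18-\beta-\tfrac1{32}\ge\tfrac1{16}.
\]
Under (ii) this contradicts blindness. Under (i) it gives $\phi(\langle e_{s+1},z'\rangle)=1$. The derivative of $\bar h$ in the direction $(0,v)$ is then at least $\langle v,z''\rangle+c_0/8\ge-\beta+2\beta$. This proves the claim.

\emph{Theorem~\ref{thm:lower}.} Take an independent component for each $k=0,\dots,\lfloor\log_2T\rfloor$. It has its own variable $z_k\in\R^{2d}$ and blocks of length $\max\{1,2^{k-2}\}$. Let $h_{k,t}$ be its loss in round $t$. With $r_k^2=4\Delta_k/\rho$, define
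\[
f_t(x)=\frac\rho2\sum_kr_k^2\,h_{k,t}(z_k/r_k),\qquad x=(z_k)_k .
\]
This stream is regular. Lemma~\ref{lem:hide} applies, with $f^0_t$ obtained by deleting all the terms $P_s$. Choose $d=\lceil C\log(nT)\rceil$. By that lemma and \eqref{eq:cap}, with probability at least $1-1/T$ all plays are blind and the near-orthogonality assumed above holds in every component.

Let $2^k\le w<2^{k+1}$ and $t\ge w$. If $k\ge2$, the window contains two complete consecutive blocks of component $k$, so (i) holds. If $k\le1$, then (ii) holds. Hence $\|\nabla F_{t,w}(x_{i,t})\|^2\ge(\rho r_k\beta/2)^2=\beta^2\rho\Delta_k$.

\emph{Theorem~\ref{thm:prefix}.} Use a single component, scaled as above with budget $\Delta$, and blocks $[2^{s-1},2^s)$. For $t\ge4$, the two blocks before the current one each have weight at least $1/8$ in $F_{t,t}$. For $t=3$, condition (i) holds with the first two blocks. For $t=1,2$, condition (ii) holds.
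\end{proof}

\subsubsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Here $q_j=\theta_j$ and $g^j_{i,t}=\nabla f_{i,t}(y^j_{i,t})$. The windows grow geometrically, so
\[
\Theta:=\sum_j\theta_j\le\frac{3.5}{\sqrt{w_K}}<\frac12,\qquad\sum_j\theta_j^2\le\frac2{w_K},\qquad\frac{w_\ell}{w_k}\le2^{k-\ell}\quad(k<\ell).
\]

\emph{Step 1: descent across levels.} Let $\mathcal L_j=\frac1{nT}\sum_{i,t}\E f_{i,t}(y^j_{i,t})$, so that $\mathcal L_1\le\Delta$. A nonnegative $\rho$-smooth function satisfies $\|\nabla f\|^2\le2\rho f$. Hence $b_j^2\le2\rho\mathcal L_j+\xi^2$. Since $y^{j+1}=y^j-m^j/\rho$, smoothness and Lemma~\ref{lem:moment}(a) give
\begin{equation}\label{eq:descent}
2\rho\mathcal L_{j+1}\le2\rho\mathcal L_j-2\ip{m^j}{g^j}+a_j^2\le2\rho\mathcal L_j-a_j^2+2\theta_jb_j^2 .
\end{equation}
Thus $2\rho\mathcal L_j+\xi^2$ grows by a factor of at most $1+2\theta_j$ at level $j$. Put $B^2=3(2\rho\Delta+\xi^2)$. Since $e^{2\Theta}<3$, we get $a_j\le b_j\le B$ for all $j$. Summing \eqref{eq:descent} and using $\mathcal L_{K+1}\ge0$ gives
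\begin{equation}\label{eq:energy}
\sum_ja_j^2\le2\rho\Delta+2\Theta B^2 .
\end{equation}

\emph{Step 2: level $\ell$ moves little within its window.} Fix $k<\ell$ and $h\le w_\ell$. By smoothness,
\[
\nm{\bar g^k-\bar g^\ell}\le\rho\nm{y^k-y^\ell}\le\sum_{j=k}^{\ell-1}a_j .
\]
Lemma~\ref{lem:moment}(d) at level $\ell$ therefore yields
\[
w_\ell^{-1}\nm{\sS_h\bar g^k}\le3a_\ell+3\sqrt{\theta_\ell}B+\sum_{j=k}^{\ell-1}a_j .
\]
Insert this into Lemma~\ref{lem:moment}(c) at level $k$, and use $\theta_k\le\theta_\ell$:
\[
\nm{\sD_h\bar m^k}\le2^{k-\ell}\Big(3a_\ell+3\sqrt{\theta_\ell}B+a_k+\sum_{j=k}^{\ell-1}a_j\Big)+2\sqrt{\theta_\ell}B\,2^{(k-\ell)/2}.
\]
Let $\tilde a_\ell=\sum_{j<\ell}2^{j-\ell}a_j$. Summing over $k<\ell$ gives
\begin{equation}\label{eq:drift}
\rho\nm{\sD_h\bar y^\ell}\le3a_\ell+3\tilde a_\ell+8\sqrt{\theta_\ell}B .
\end{equation}

\emph{Step 3: disagreement and exploration.} By Lemma~\ref{lem:moment}(b),
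\begin{equation}\label{eq:cons}
\rho\nm{(y^\ell)^\perp}\le\sum_{k<\ell}\frac{\theta_kB}{1-\sigma}\le\frac{2.5\,\theta_\ell B}{1-\sigma}.
\end{equation}
Let $x$ be the process of points played with target $\ell$. It differs from $y^\ell$ only when a level $k<\ell$ is drawn. Since $\rho\nm{y^k-y^\ell}\le(\ell-k)B$,
\begin{equation}\label{eq:explore}
\rho^2\nm{x-y^\ell}^2=\sum_{k<\ell}\theta_k\rho^2\nm{y^k-y^\ell}^2\le\theta_\ell B^2\sum_{r\ge1}r^22^{-r/2}\le49\,\theta_\ell B^2 .
\end{equation}

\emph{Step 4: conclusion.} Let $R_\ell$ be the norm of the process $\big(\nabla F_{t,w_\ell}(x_{i,t})\big)_{i,t}$. The difference $\nabla F_{t,w_\ell}(x_{i,t})-(\sA_\ell\bar g^\ell)_t$ is the average, over $i'\in[n]$ and $0\le h<w_\ell$, of
\[
\nabla f_{i',t-h}(x_{i,t})-\nabla f_{i',t-h}(y^\ell_{i',t-h}).
\]
The two arguments differ by
\[
(x-y^\ell)_{i,t}+(y^\ell)^\perp_{i,t}+(\sD_h\bar y^\ell)_t-(y^\ell)^\perp_{i',t-h}.
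\]
Smoothness, the triangle inequality, Lemma~\ref{lem:moment}(d) and \eqref{eq:drift}--\eqref{eq:explore} now give
\[
R_\ell\le6a_\ell+3\tilde a_\ell+18\sqrt{\theta_\ell}B+\frac{5\theta_\ell B}{1-\sigma}.
\]
Since $w_\ell\le T/2$, we have $\E_\ell[\Reg_T(w_\ell)]\le2R_\ell^2$. Young's convolution inequality gives $\sum_\ell\tilde a_\ell^2\le\sum_\ell a_\ell^2$. Square the bound on $R_\ell$, sum over $\ell$, and apply \eqref{eq:energy} to obtain the theorem.

For Remark~\ref{rem:future}, replacing $x_{i,t}$ by $x_{i,t-w_\ell}$ increases $R_\ell$ by at most
\[
\rho\nm{\sD_{w_\ell}x}\le\rho\nm{\sD_{w_\ell}\bar y^\ell}+2\rho\nm{(y^\ell)^\perp}+2\rho\nm{x-y^\ell}.
\]
These three terms were bounded in \eqref{eq:drift}--\eqref{eq:explore}.
\end{proof}

\subsubsection{Proof of Corollary \ref{cor:smooth}}

\begin{proof}
For the stated windows, $K\ge c\log T$ and $w_K\ge\sqrt T$. The right side of Theorem~\ref{thm:upper} is then at most $C\rho\Delta$, and we divide by $K$. For the lower bound, apply Theorem~\ref{thm:lower} with $\Delta_k=\Delta/(1+\log_2T)$ and exact gradients. Its conclusion holds for all windows at once. Averaging over the random stream gives a fixed stream with the claimed expected regret.
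\end{proof}

\subsubsection{Proof of Theorem \ref{thm:nsupper}}

\begin{proof}
From \eqref{eq:par}, we have $w_1=T^{o(1)}$, $w_K=\nu^6$, $\sum_jq_j\le2\nu^{-3}$ and $\log N\sim\lambda$.

\emph{Step 1: reduction to one agent.} There are $T'=\lfloor T/\Lambda\rfloor$ complete groups. Let $f'_r$ be the average of $f_t$ over the first $\Lambda-2n$ rounds of group $r$, and let $F'_{r,w}$ be the window averages of this stream. The $f'_r$ are nonnegative and $L$-Lipschitz. Their mean value at the origin is at most $2\Delta$ for large $T$. The point \eqref{eq:segment} has a density. So by Rademacher's theorem, the agents almost surely compute the gradient of $f_r'$ at that point.

If $t\ge\Lambda w_\ell$ lies in group $r$, then $F_{t,\Lambda w_\ell}-F'_{r,w_\ell}$ has Lipschitz constant at most
\[
\frac{2L}{w_\ell}+\frac{4nL}\Lambda=o(1/\lambda).
\]
The rounds after the last complete group contribute $O(T^{-1/2})$ to the regret, whatever is played there. Also, $T/(T-\Lambda w_\ell+1)\to1$.

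It therefore suffices to treat the single-agent game with horizon $T'$ and initial value $2\Delta$. We drop the primes, while $\lambda$ and the parameters \eqref{eq:par} keep their values. Let $R_\ell^2=\frac1T\sum_{t=1}^T\E_\ell\|\nabla F_{t,w_\ell}(x_t)\|_\delta^2$. We must show that $\frac1K\sum_\ell R_\ell^2\le(\pi^2+o(1))L^2/\lambda^2$.

\emph{Step 2: descent across levels.} The function $\tilde f_t(x)=\E f_t(x+\frac\delta2U)$ is nonnegative and continuously differentiable, and $\tilde f_t\le f_t+L\delta$. By \eqref{eq:segment},
\[
g^j_t=\int_0^1\nabla\tilde f_t(y^j_t-\alpha sm^j_t)\,ds,\qquad\text{so}\qquad\tilde f_t(y_t^{j+1})-\tilde f_t(y^j_t)=-\alpha\langle m_t^j,g^j_t\rangle .
\]
All gradients and moment vectors have norm at most $L$. Sum over $t$ and $j$, and apply Lemma~\ref{lem:moment}(a):
\[
\frac1K\sum_ja_j^2\le\frac{2\Delta+L\delta}{\alpha K}+\nu^{-3}L^2=O(\nu^{-3}).
\]
Lemma~\ref{lem:moment}(d) then gives
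\begin{equation}\label{eq:own}
\frac1K\sum_j\nm{\sA_jg^j}^2=O(\nu^{-3}).
\end{equation}

\emph{Step 3: a Goldstein subgradient.} Fix $\ell>N$ and a round $t$. Consider the event that no level below $\ell$ is drawn in the window of length $w_\ell$ ending at $t$. It fails with probability at most $w_\ell\sum_{j<\ell}q_j\le2\nu^{-3}$.

On this event $x_t=y^\ell_t$, and $m^1,\dots,m^{\ell-1}$ are constant throughout the window. So for $j<\ell$,
\[
(\sA_\ell g^j)_t=\int_0^1\E_U\nabla F_{t,w_\ell}\big(y_t^j-\alpha sm_t^j+\tfrac\delta2U\big)\,ds .
\]
If also $j\ge\ell-N$, every point in this integral is within $N\alpha L+\delta/2=\delta$ of $x_t$. Hence $(\sA_\ell g^j)_t\in\partial_\delta F_{t,w_\ell}(x_t)$.

Let $Q$ be the matrix of Lemma~\ref{lem:hilbert}, and put $H=\sum_{r=\nu+1}^N1/r\sim\lambda$. The process
\[
z^\ell=\frac1H\sum_jQ_{\ell j}\,\sA_\ell g^j
\]
is a convex combination of these subgradients. Goldstein gradients always have norm at most $L$, so $R_\ell^2\le\nm{z^\ell}^2+2\nu^{-3}L^2$ for $\ell>N$. The levels $\ell\le N$ form a fraction $\nu^{-3}$ of all levels and satisfy $R_\ell\le L$.

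\emph{Step 4: conclusion.} Write
\[
z^\ell=\frac1H\sum_jQ_{\ell j}\sA_jg^j+\frac1H\sum_jQ_{\ell j}(\sA_\ell-\sA_j)g^j .
\]
The row and column sums of $Q/H$ are at most one, so Jensen's inequality and \eqref{eq:own} control the first term. Lemma~\ref{lem:hilbert} and $\nm{g^j}\le L$ control the second. Together,
\[
\Big(\frac1K\sum_{\ell>N}\nm{z^\ell}^2\Big)^{1/2}\le O(\nu^{-3/2})+\frac{(\pi+16/\sqrt\nu)L}H=\frac{(\pi+o(1))L}\lambda .
\]
Since $\nu^{-3}=o(\lambda^{-2})$, the theorem follows.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:nslower}}

\begin{proof}
We construct losses whose window averages have a common ascent direction throughout the $\delta$-ball around any play.

\emph{Step 1: the losses.} Set
\[
M=\lceil\log_2T\rceil,\qquad\gamma=M^{-2},\qquad\eta=\lambda^{-1/4},\qquad\beta=\gamma^2/4 .
\]
For $0\le l\le M$, partition $[2^M]$ into consecutive blocks of length $2^l$, called blocks of level $l$. Let $I_l(t)$ be the one containing $t$. Each block $I$ has a random unit vector $e_I$, born in the first round of $I$. One further vector $v$ is born at time $\infty$.

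Each vector lies in its own copy of $\R^d$, and $\R^p$ is the orthogonal sum of these copies. The vectors are thus independent and orthonormal. We take $d=\lceil C\beta^{-2}\log T\rceil$, so $p=O(T\log^9T)$. Let $\Pi_t$ be the projection onto the span of the $e_I$ born at time $t$ or later.

Let $c_k=\binom{2k}k4^{-k}\le1$ be the Taylor coefficients of $(1-z)^{-1/2}$. Squaring this series and using $c_k\sim(\pi k)^{-1/2}$ give
\begin{equation}\label{eq:sqrt}
\sum_{k=0}^jc_kc_{j-k}=1\quad(j\ge0),\qquad Z^2:=\sum_{k=0}^Mc_k^2\sim\frac\lambda\pi .
\end{equation}
For $-1\le j\le M$, put $G_{j,t}=Z^{-1}\sum_{l=0}^jc_{j-l}\,e_{I_l(t)}$. Then $G_{-1,t}=0$ and $\|G_{j,t}\|\le1$. Define
\begin{align*}
r(x)&=\gamma(1+\|x\|),&\Phi_t(x)&=\max_{-1\le j\le M}\big\{\langle G_{j,t},x\rangle+3(j+1)r(x)\big\},\\
\tau_t(x)&=\gamma\big(r(x)-\|\Pi_tx\|\big)_+,&\psi_t(x)&=\mathrm{sign}\langle v,x\rangle\,\big(|\langle v,x\rangle|-\tau_t(x)\big)_+ .
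\end{align*}
Note that $\Phi_t\ge0$ and that $\tau_t$ is $2\gamma$-Lipschitz. Also, $\psi_t$ is nondecreasing in $\langle v,x\rangle$, and it is $1$-Lipschitz in each of $\langle v,x\rangle$ and $\tau_t(x)$. Every agent has the loss
\[
f_t=\kappa L\big(5\eta\delta+\Phi_t+\eta\psi_t+\eta r\big)_+,\qquad\kappa^{-1}=1+3(M+1)\gamma+\eta(1+3\gamma).
\]
It is nonnegative and $L$-Lipschitz. As $T\to\infty$, we have $\kappa\to1$ and $f_t(0)\to0$. So Assumption~\ref{as:loss} holds for large $T$.

\emph{Step 2: the plays are blind.} If $x$ is blind at time $t$, then
\[
\|\Pi_tx\|\le\beta\|x\|\le r(x)/4,\qquad|\langle v,x\rangle|\le\gamma r(x)/4<\tau_t(x).
\]
So $\psi_t$ vanishes near $x$. Lemma~\ref{lem:hide} applies, with $f^0_t$ obtained by deleting $\psi_t$. With probability at least $1-1/T$ every play is blind, and we assume this from now on.

Let $x$ be a play and let $\|y-x\|<2\delta$. For every round $s$,
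\[
\psi_s(y)+r(y)\ge-|\langle v,y\rangle|+r(y)\ge-\big(r(x)+2\delta\big)+\big(r(x)-2\gamma\delta\big)\ge-4\delta .
\]
Hence the outer positive part in $f_s$ can be dropped on this ball.

\emph{Step 3: an ascent direction.} Fix $w\le T/2$ and $t\ge w$, and let $J=\{t-w+1,\dots,t\}$. Put $k=\max\{0,\lfloor\log_2(\eta w)\rfloor\}$. Let $\mathcal I_l$ be the set of blocks of level $l$ that meet $J$. Define
\[
u_t=\eta v+Z^{-1}\sum_{l=k}^Mc_{l-k}\sum_{I\in\mathcal I_l}e_I .
\]
By \eqref{eq:sqrt}, for all $s\in J$ and all $j$,
\begin{equation}\label{eq:tri}
\langle G_{j,s},u_t\rangle=Z^{-2}\,\mathbf 1\{j\ge k\}.
\end{equation}

We bound one-sided derivatives in the direction $u_t$ at a point $y$ of the ball in Step 2. Let $s\in J$.
\begin{itemize}
\item[-] If $j$ attains the maximum in $\Phi_s(y)$, the derivative of $\Phi_s$ is at least $\langle G_{j,s},u_t\rangle-3(M+1)\gamma\|u_t\|$.
\item[-] The derivative of $\psi_s$ is at least $-2\gamma\|u_t\|$. It equals $\eta$ if $\|\Pi_sy\|>r(y)$, because $\tau_s$ then vanishes near $y$.
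\item[-] The derivative of $r$ is at least $-\gamma\|u_t\|$.
\end{itemize}

Let $s_0$ be the first round that starts a block of level $k$ and has position at least $\eta w$ in $J$, with positions counted from one. At most $\lceil\eta w\rceil+2^k-2\le2\eta w$ rounds of $J$ precede it, so $s_0\in J$ for large $T$. There are two cases.

Suppose first that $\|\Pi_{s_0}y\|>r(y)$. Then $\|\Pi_sy\|>r(y)$ for all $s\le s_0$. These rounds make up at least a fraction $\eta$ of $J$. The terms $\eta\psi_s$ from these rounds contribute at least $\eta^3$ to the average derivative, and $\eta^3\ge Z^{-2}$ for large $T$.

Suppose instead that $\|\Pi_{s_0}y\|\le r(y)$, and let $s\in J$ with $s\ge s_0$. Every block $I_l(s)$ with $l\le k$ starts in round $s_0$ or later. So $|\langle G_{j,s},y\rangle|\le r(y)$ for all $j\le k$. The term $j=k$ in $\Phi_s(y)$ therefore exceeds every term with $j<k$, and the maximum is attained at some $j\ge k$. By \eqref{eq:tri}, these rounds contribute at least $(1-2\eta)Z^{-2}$ to the average derivative.

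In both cases all other contributions are nonnegative, apart from the error terms listed above. So the derivative of $F_{t,w}$ at $y$ in the direction $u_t$ is at least
\[
\kappa L\big((1-2\eta)Z^{-2}-3(M+2)\gamma\|u_t\|\big).
\]
This holds on an open set containing the closed $\delta$-ball around $x_{i,t}$. It passes to limits of gradients and to convex combinations. Hence
\begin{equation}\label{eq:slope}
\|\nabla F_{t,w}(x_{i,t})\|_\delta\ge\kappa L\left(\frac{1-2\eta}{Z^2\|u_t\|}-3(M+2)\gamma\right).
\end{equation}

\emph{Step 4: the length of $u_t$.} By the definition of $Z$ and $c_k\le1$,
\[
\|u_t\|^2\le1+\eta^2+Z^{-2}\sum_{l\ge k}\big(|\mathcal I_l|-1\big).
\]
There are at most $T2^{-l}$ boundaries between blocks of level $l$ inside $[T]$, and each lies inside at most $w$ windows. Since $w\le T/2$, the mean of $|\mathcal I_l|-1$ over $t=w,\dots,T$ is at most $2w2^{-l}$. Using $2^k>\eta w/2$, the mean of $\|u_t\|^2$ is at most
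\[
1+\eta^2+\frac8{\eta Z^2}=1+o(1),
\]
uniformly in $w$. By Jensen's inequality, the mean of $1/\|u_t\|$ is at least $1-o(1)$.

Finally, average \eqref{eq:slope} over $i$ and $t$. Since $Z^2\sim\lambda/\pi$ and $(M+2)\gamma=o(1/\lambda)$, the mean Goldstein gradient is at least $(\pi-o(1))L/\lambda$. The mean square is at least the square of the mean, which completes the proof.
\end{proof}

\end{document}
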